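# A Short Proof of Personalized Differential Privacy for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized differential privacy (DP) lets each contributor to a dataset choose their own level of protection. Acharya, Boenisch, Naidu and Ziani showed how to achieve it for Ridge regression, by weighting the data points and perturbing the resulting estimator. Their privacy analysis combines a perturbation lemma, a term-by-term gradient estimate, and two bounds on the estimator, one for weak and one for strong regularization. We give a shorter proof that covers both regimes at once. We append the rescaled label to the feature vector, so that replacing a data point subtracts one positive semidefinite matrix from another. A single matrix inequality then controls the sensitivity. The proof recovers both of their privacy theorems and allows less noise, by a factor tending to 2 for the assumption-free theorem as the regularization vanishes. We also derive their accuracy theorem from the same starting identity and one use of Markov's inequality.

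## 1 Introduction

Regression models are routinely fitted to medical and financial records, and their coefficients can reveal information about those records. Differential privacy [9] limits this leakage through a parameter $\varepsilon$. Its personalized version [2, 11] assigns a separate parameter $\varepsilon_i$ to each data point, so that one cautious participant does not set the noise level for everybody.

Acharya et al. [1] brought personalized DP to Ridge regression with their algorithm PDP-OP. It weights point $i$ in proportion to $\varepsilon_i$ and adds noise to the weighted estimator. Their main privacy theorem shows that a noise scale proportional to $1/\sum_j\varepsilon_j$ suffices, with an explicit constant. In dimension $d$ and with regularization $\lambda$, this constant contains the factor
$$1+\min\left(\sqrt{d/\lambda},\ d/\lambda\right).$$
Their proof pays separately for the labels and for the predictions, which produces the sum. It then proves one lemma for each branch of the minimum.

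In this paper, we show that neither split is needed. Treating the label as one more coordinate gives the factor $\sqrt{1+d/(4\lambda)}$ directly, and this is smaller than both branches.

Our contributions are the following:

- We give a short, self-contained proof of both privacy theorems of [1], with smaller constants (Section 3.1 and Appendix A.1).
- We shorten the proof of their accuracy theorem (Section 3.2 and Appendix A.2).
- We identify which steps of the earlier argument disappear, and why that argument could not simply omit them (Section 4).

## 2 Preliminaries and Related Work

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. All comparisons with [1], and all statement numbers from it, refer to its arXiv version.

**Personalized Privacy.** The following notions are due to Alaggan et al. [2] and Jorgensen et al. [11]. The levels $\varepsilon_i$ are fixed and public. Standard DP is the case where they are all equal.

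**Definition 2.1 ($i$-neighbors).** We call $D'$ an $i$-neighbor of $D$ if it is obtained from $D$ by replacing the $i$-th data point.

**Definition 2.2 (Personalized DP).** A mechanism $\mathcal M$ is $\varepsilon_i$-DP for point $i$ if every pair of $i$-neighbors $D,D'$ and every measurable set $O$ satisfy
$$\Pr[\mathcal M(D)\in O]\le e^{\varepsilon_i}\Pr[\mathcal M(D')\in O].$$

One way to meet this definition is to give each point its own sensitivity [2, 6]. For mean estimation this is done by weighting [10], and Cyffers and Ziani [8] quantify how much such weighting gains over a well-chosen uniform level. PDP-OP applies weighting to a regression loss.

**Private Empirical Risk Minimization.** Chaudhuri et al. [5] analyze output perturbation by bounding the movement of a strongly convex minimizer, an argument related to the stability bounds of Bousquet and Elisseeff [3]. Cummings et al. [7] apply output perturbation to Ridge regression. The proof in [1], which is the closest work to ours, adapts [5] to weighted losses. Wang [14] instead expresses the effect of adding or removing a point through its leverage and its leave-one-out residual.

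**Tools We Borrow.** Appending the label to the features is standard. In private regression, Sheffet [13] uses it to recover the Ridge estimator from a privatized second-moment matrix. Comparing two least-squares solutions through the gradient of one loss at the other solution is also standard; see, for example, [4]. Our bound on a difference of positive semidefinite matrices is folklore, and the norm bound $1/(2\sqrt\lambda)$ is classical for Tikhonov regularization [12, Chapter 2]. The passage from sensitivity to privacy comes from [5, 9]. The use of Assumption 3.2 and the three-term error decomposition follow [1].

Each of these steps is proved below. What we add is the use of the rescaled, augmented data point to bound the sensitivity of the estimator, which removes the need for two regimes. We are not aware of an earlier proof along these lines.

## 3 Algorithm and Guarantees for Personalized Privacy in Ridge Regression

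**Setup.** A dataset $D$ consists of $n$ points $(x_j,y_j)\in[0,1]^d\times[-1,1]$. We are given $\lambda>0$ and privacy levels $\varepsilon_1,\dots,\varepsilon_n>0$, and we write $\varepsilon_\Sigma=\sum_j\varepsilon_j$.

**The Algorithm.** We analyze the algorithm of [1] without modification.

> **Algorithm 1 (PDP-OP [1]).**
> The inputs are $D$, nonnegative weights $w=(w_1,\dots,w_n)$ summing to 1, and $\eta>0$.
>
> 1. Let $\bar\theta(D)$ be the unique minimizer over $\mathbb R^d$ of
> $$\sum_{j=1}^n w_j(y_j-x_j^\top\theta)^2+\lambda\|\theta\|^2.\tag{1}$$
> 2. Independently of $D$, draw $W\in\mathbb R^d$ from the density proportional to $v\mapsto e^{-\|v\|}$.
> 3. Output $\hat\theta=\bar\theta(D)+W/\eta$.

The noise $W/\eta$ has density proportional to $e^{-\eta\|v\|}$, as in [1].

### 3.1 Privacy Guarantees

The first guarantee needs only the bounds on features and labels. It contains Theorem 3.2 of [1].

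**Theorem 3.1.** *Let $w_j=\varepsilon_j/\varepsilon_\Sigma$ for all $j$. Algorithm 1 is $\varepsilon_i$-DP for every point $i$ whenever*
$$\eta\le\frac{\lambda\,\varepsilon_\Sigma}{2\sqrt d\,\sqrt{1+d/(4\lambda)}}.$$
*In particular, one may take*
$$\eta=\frac{\lambda\,\varepsilon_\Sigma}{2\sqrt d\,\big(1+\sqrt d\,B(\lambda)\big)},\qquad B(\lambda)=\min\left(\frac1{\sqrt\lambda},\frac{\sqrt d}{\lambda}\right).$$

The second guarantee uses prior knowledge about the unregularized problem. It contains Theorem 3.4 of [1].

**Assumption 3.2.** For a constant $B$ fixed in advance, the function $\theta\mapsto\sum_jw_j(y_j-x_j^\top\theta)^2$ has a minimizer $\bar\theta_0$ with $\|\bar\theta_0\|\le B$.

**Theorem 3.3.** *Let $w_j=\varepsilon_j/\varepsilon_\Sigma$ for all $j$. Under Assumption 3.2, Algorithm 1 is $\varepsilon_i$-DP for every point $i$ whenever*
$$\eta\le\frac{\lambda\,\varepsilon_\Sigma}{2\sqrt d\,\sqrt{1+dB^2}},\qquad\text{and in particular for}\qquad\eta=\frac{\lambda\,\varepsilon_\Sigma}{2\sqrt d\,(1+\sqrt d\,B)}.$$
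*More precisely, the inequality of Definition 2.2 holds as soon as one of the two neighbors satisfies the assumption.*

*Proof Sketch.* Appendix A.1 has the complete argument. Put $z=(x,\sqrt d\,y)$ and $u=(\bar\theta,-1/\sqrt d)$. A point of weight $w_i$ enters the normal equations through the first $d$ coordinates of $w_izz^\top u$. Every matrix $zz^\top$ lies between $0$ and $2dI$, so any two of them differ by at most $2d$ in operator norm. Replacing point $i$ therefore moves $\bar\theta$ by at most $2dw_i\|u\|/\lambda$. Each theorem follows by inserting one bound on $\|\bar\theta\|$. ∎

### 3.2 Accuracy Guarantees

As in [1], accuracy is measured in a linear model. Labels in this model are unbounded, and the accuracy proof does not use the restriction $|y_j|\le1$.

**Assumption 3.4.** The features $x_j\in[0,1]^d$ are fixed, and $y_j=x_j^\top\theta^*+\xi_j$ with independent errors $\xi_j\sim N(0,\sigma^2)$, where $\sigma>0$.

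**Theorem 3.5 (Accuracy).** *Fix the weights and $\delta>0$, and let $\mu\ge0$ be the smallest eigenvalue of $\sum_jw_jx_jx_j^\top$. Under Assumption 3.4, with probability at least $1-\delta$ over $\xi$ and $W$, every $\lambda>0$ and $\eta>0$ satisfy*
$$\|\hat\theta-\theta^*\|\le\frac{\|\theta^*\|}{1+\mu/\lambda}+\frac1\eta\left(d+\sqrt{\frac{2d}\delta}\right)+\frac{\sigma\|w\|}{\lambda+\mu}\sqrt{\frac{2d}\delta}.$$

*Proof.* See Appendix A.2. ∎

The first term is the bias from regularization, and the second is the cost of privacy. Both are as in Theorem 3.6 of [1]. The third comes from label noise, and has $\lambda+\mu$ where [1] has $\lambda$, so their theorem follows. The bound holds for all parameter values simultaneously when they share the same draw of $W$.

## 4 Comparison to Acharya et al.

Since the algorithm is unchanged, we run no new experiments. We compare the two proofs, and then the noise levels they certify.

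### 4.1 Improvements in the Proof

The privacy proof of [1] passes through five intermediate statements.

| Step in [1] | In this paper |
|---|---|
| Lemma A.1: norm bound $1/\sqrt\lambda$ | One line, giving $1/(2\sqrt\lambda)$ |
| Lemma A.2: norm bound $\sqrt d/\lambda$, from the closed form and the spectrum of an inverse | Not needed |
| Lemma A.3: perturbation of strongly convex minimizers | Only the quadratic case, which is a linear identity |
| Theorem A.4: splitting the loss and bounding four gradient terms | One matrix inequality |
| Lemma A.5: ratio of densities | Kept |

The second row depends on the fourth. Bounding the outgoing and incoming points separately gives the factor $1+\sqrt d\,\|\bar\theta\|$. If one knows only that $\|\bar\theta\|\le C/\sqrt\lambda$, this becomes $1+C\sqrt{d/\lambda}$. That exceeds $1+d/\lambda$ once $\lambda>d/C^2$, whatever the constant $C>0$. The term-by-term estimate therefore needs a further bound on $\|\bar\theta\|$ to reach the theorem. Our factor is $\sqrt{1+d\|\bar\theta\|^2}$, which is already quadratic in $\|\bar\theta\|$ near zero.

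There is also no spare constant that a cruder argument could spend. Let $x_i=(1,\dots,1)$, let all other features be zero, and change $y_i$ from $1$ to $-1$. The estimator moves by exactly $2\sqrt d\,w_i/(\lambda+dw_i)$. Its ratio to the sensitivity bound of [1], and to ours, tends to 1 as $\lambda\to\infty$.

For accuracy, the saving is more modest. We keep the decomposition of [1] but read it off the identity already used for privacy. This avoids the closed form of the estimator. We also avoid the covariance matrix, and replace two tail bounds and a union bound by one tail bound.

### 4.2 Improvements in the Noise Level

Put $t=\sqrt{d/\lambda}$. Theorem 3.1 divides the noise scale $1/\eta$ of [1] by
$$\frac{1+\min(t,t^2)}{\sqrt{1+t^2/4}}.$$
This ratio always exceeds 1, and it tends to 2 as $\lambda\to0$. For $d=30$, the dimension of the synthetic data in [1], it takes the following values.

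| $\lambda$ | 1 | 10 | 100 | 500 |
|---|---|---|---|---|
| Noise reduction factor | 2.22 | 2.07 | 1.25 | 1.05 |

## 5 Conclusion and Future Work

Once the label is treated as a coordinate, the privacy of PDP-OP follows from the normal equations and one comparison of positive semidefinite matrices. The same calculation covers every level of regularization and permits less noise.

Our proof uses the feature domain only through $\|x_j\|^2\le d$. We do not determine the exact sensitivity on the cube $[0,1]^d$, where nonnegativity of the features may allow a further gain. It would also be interesting to see whether the same device shortens analyses of weighted objective perturbation.

## A Proof of Main Results

Half the gradient of the loss (1) at a point $v$ is
$$g_D(v)=\lambda v+\sum_jw_j(x_j^\top v-y_j)\,x_j.$$
This map is affine and vanishes at $\bar\theta(D)$, so $g_D(v)=\big(\lambda I+\sum_jw_jx_jx_j^\top\big)\big(v-\bar\theta(D)\big)$. Let $\mu\ge0$ be the smallest eigenvalue of $\sum_jw_jx_jx_j^\top$. Then, for every dataset $D$ and every $v$,
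$$\|v-\bar\theta(D)\|\le\frac{\|g_D(v)\|}{\lambda+\mu}\le\frac{\|g_D(v)\|}{\lambda}.\tag{2}$$

### A.1 Full Proof of Theorems 3.1 and 3.3

**Sensitivity.** Let $D'$ be $D$ with $(x_i,y_i)$ replaced by $(x_i',y_i')$, and write $\theta=\bar\theta(D)$ and $\theta'=\bar\theta(D')$. In $\mathbb R^{d+1}$, set
$$z=(x_i,\sqrt d\,y_i),\qquad z'=(x_i',\sqrt d\,y_i'),\qquad u=(\theta,-1/\sqrt d).$$
We have $z^\top u=x_i^\top\theta-y_i$, and likewise for $z'$. Hence $g_{D'}(\theta)=g_{D'}(\theta)-g_D(\theta)$ consists of the first $d$ coordinates of $w_i(z'z'^\top-zz^\top)u$.

Since $\|z\|^2,\|z'\|^2\le2d$, both $zz^\top$ and $z'z'^\top$ lie between $0$ and $2dI$. Therefore
$$-2dI\preceq z'z'^\top-zz^\top\preceq2dI,$$
and this difference has operator norm at most $2d$. Applying (2) to $D'$ with $v=\theta$ gives
$$\|\theta-\theta'\|\le\frac{2d\,w_i}{\lambda}\,\|u\|=\frac{2\sqrt d\,w_i}{\lambda}\sqrt{1+d\|\theta\|^2}.\tag{3}$$

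**Bound on $\|\theta\|$.** For Theorem 3.1, put $p_j=x_j^\top\theta$. The equation $\theta^\top g_D(\theta)=0$ gives
$$\lambda\|\theta\|^2=\sum_jw_j\,p_j(y_j-p_j)\le\sum_jw_j\frac{y_j^2}{4}\le\frac14.$$

For Theorem 3.3, let $D$ be the neighbor that satisfies Assumption 3.2. The vector $\theta$ minimizes (1), while its squared-error term is at least that of $\bar\theta_0$. Its penalty is therefore at most that of $\bar\theta_0$, so $\|\theta\|\le B$.

**Implications for privacy.** In either theorem, (3) and the condition on $\eta$ now give $\eta\|\theta-\theta'\|\le w_i\varepsilon_\Sigma=\varepsilon_i$. The two output densities at a point $o$ are $ce^{-\eta\|o-\theta\|}$ and $ce^{-\eta\|o-\theta'\|}$, with the same constant $c$. By the triangle inequality, each is at most $e^{\varepsilon_i}$ times the other. Integrating over $O$ proves privacy.

The particular values of $\eta$ in the two theorems are admissible because $\sqrt{1+s}\le1+\min(\sqrt s,s)$ for all $s\ge0$. Take $s=d/\lambda$, for which $\min(\sqrt s,s)=\sqrt d\,B(\lambda)$, in Theorem 3.1. Take $s=dB^2$ in Theorem 3.3. ∎

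### A.2 Proof of Theorem 3.5

Let $S=\sum_jw_j\xi_jx_j$, so that $g_D(\theta^*)=\lambda\theta^*-S$. Applying (2) with $v=\theta^*$ gives
$$\|\hat\theta-\theta^*\|\le\frac{\lambda\|\theta^*\|+\|S\|}{\lambda+\mu}+\frac{\|W\|}{\eta}.\tag{4}$$

The errors are centered and uncorrelated, so $\mathbb E\|S\|^2=\sigma^2\sum_jw_j^2\|x_j\|^2\le d\sigma^2\|w\|^2$. By polar coordinates, $\|W\|$ has density $r^{d-1}e^{-r}/(d-1)!$ on $r>0$, whose mean and variance both equal $d$. Thus
$$T=\big(\|W\|-d\big)^2+\frac{\|S\|^2}{\sigma^2\|w\|^2}$$
has expectation at most $2d$.

By Markov's inequality, $T\le2d/\delta$ with probability at least $1-\delta$. This event involves neither $\lambda$ nor $\eta$. On it, $\|W\|\le d+\sqrt{2d/\delta}$ and $\|S\|\le\sigma\|w\|\sqrt{2d/\delta}$. Substituting these into (4) proves the theorem. ∎
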